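\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Optimal truncation for estimating the tail index\\ under a time budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the observations are durations, seeing $X$ up to a truncation level $b$ costs $\min(X,b)$. We determine how accurately a tail index $0<\alpha<1$ can be estimated at total cost $T$, over all sequential choices of the levels. Let $x^{-\tau}$ be the order of the relative deviation from a Pareto tail. Without truncation, no estimator beats the rate $T^{-\alpha\tau/(2\tau+\alpha)}$. With truncation the minimax rate is $T^{-\tau/(2\tau+1)}$, and a single level attains the exact constant at high confidence. If $\tau$ is unknown, $T$ must be replaced by $T/\ln T$, and an explicit integral inequality characterizes the attainable constants. Finally, one procedure without tuning parameters has the almost sure rate $(\ln T/T)^{\tau/(2\tau+1)}$ for all $\alpha$ and $\tau$ at once. This rate contains no iterated logarithm and cannot be improved.
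\end{abstract}
\textbf{KEYWORDS}: Infinite mean, tail index, truncated sample, sequential design, adaptive estimation, strong consistency.

\section*{1. Introduction}
Many heavy-tailed quantities are durations. Examples are the running times of randomized search algorithms \cite{GSCK}, the return times of null recurrent Markov chains \cite{BCF}, and the sizes of critical percolation clusters, which a simulation grows site by site \cite{LZ}. The tail index $\alpha$ is often below one in these examples. An observation takes as long as its value, so a single one can consume the whole experiment, and experimenters commonly stop their runs at a cutoff.

The theory of tail index estimation, starting with Hill \cite{Hill}, counts observations and not time. Its standard assumption on $\bar F=1-F$ is
\begin{equation}\label{hall}
\bar F(x)=Cx^{-\alpha}\big(1+O(x^{-\tau})\big),\qquad x\to\infty .
\end{equation}
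Hall and Welsh \cite{HW} showed that the best rate from $n$ observations is $n^{-\tau/(2\tau+\alpha)}$, and Drees \cite{Drees} studied the constants. If $\tau$ is unknown, $n$ has to be replaced by $n/\ln\ln n$ \cite{CK,BT}; see also \cite{LST}. Data truncated or censored at a level imposed from outside are treated in \cite{AMP,WX}. Bertail, Cl\'emen\c{c}on and Fern\'andez \cite{BCF} estimate $\alpha$ from the untruncated durations contained in a trajectory of given length. Tang and Han \cite{TH} let the statistician choose the level. For the exact Pareto law they estimate $\alpha$ from the sample mean truncated at $b_n$, and obtain an explicit rate of strong consistency.

Their proposal raises three questions. (\textbf{1}) Can truncation be better than every method that uses complete observations? For fixed $n$ it cannot, since the truncated sample is a function of the complete one. (\textbf{2}) How should the levels be chosen when the distribution is unknown and only approximately Pareto? (\textbf{3}) What is the best possible rate of strong consistency?

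We answer these questions for $0<\alpha<1$ when the resource is the truncated sum $\sum_k\min(X_k,b_k)\le T$ itself. Truncation then gains a power of $T$, and for known $\tau$ one level is optimal, including the constant. For unknown $\tau$ the price of adaptation rises from an iterated logarithm to a full logarithm, and we describe the attainable constants exactly. Almost sure convergence then costs nothing more. To our knowledge this minimax problem has not been studied before.

The closest earlier result is that of Luby, Sinclair and Zuckerman \cite{LSZ}, whose aim is to finish one run as fast as possible. There too a fixed cutoff is optimal for a known distribution, and ignorance costs a logarithm. Their universal sequence of cutoffs loses a power of $T$ in our problem (Section 3). Balancing bias against cost is also the theme of multilevel Monte Carlo \cite{Giles} and multi-fidelity optimization \cite{FGV}. We borrow the ratio of tail frequencies from \cite{CK}, the kernel from \cite{CDM}, the comparison of scales from Lepski \cite{Lep}, and the idea of repeating only suspicious measurements from \cite{FRPU,MN}. The lower bounds build on the testing arguments of \cite{DL,BL} and on diagonal constructions in the spirit of \cite{Bir}.

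Section 2 defines three estimators and states the three theorems. Section 3 compares the optimal designs with two existing sampling schemes, and Section 4 concludes. All proofs are in the Appendix.

\section*{2. Three truncated estimators}
Let $X_1,X_2,\dots$ be i.i.d.\ positive random variables with distribution function $F$, the durations of successive \emph{runs}. A \emph{procedure} works in steps. At each step it uses the past, and possibly external randomization, to select a new run (of age $c=0$) or an unfinished run of age $c>0$, together with a level $b>c$. It observes $X\wedge b$ and the indicator $I(X\le b)$, and pays $X\wedge b-c$. It has \emph{budget} $T$ if it stops after finitely many steps, having paid at most $T$. It then returns an estimate. Our lower bounds hold for all such procedures. The procedures that we construct never resume a run, and they stop with an arbitrary output if the budget is exhausted.

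Fix $0<\alpha_0<\alpha_1<1$ and $A>0$. For $\tau>0$, let $\cF(\tau)$ be the von Mises class of all $F$ such that
\[
\bar F(x)=\exp\Big(-\int_1^x\frac{a(t)}{t}\,dt\Big),\qquad a(x)\ge0,\qquad |a(x)-\alpha|\le Ax^{-\tau}\qquad(x\ge1)
\]
for some $\alpha=\alpha(F)\in[\alpha_0,\alpha_1]$. We call $a$ the local index. Every such $F$ satisfies (\ref{hall}).

The error probability will be $e^{-L}$, where $L=L_T\to\infty$ and $\ln L=o(\ln T)$. Thus $L$ may grow arbitrarily slowly, and polynomially small probabilities are also covered. Put
\[
r(\alpha,\tau,S)=A^{1/(2\tau+1)}\Big(\frac{2\alpha L}{S}\Big)^{\tau/(2\tau+1)}.
\]
Given a set $\Theta$ of values of $\tau$, an ``effective budget'' $S=S_T(\alpha,\tau)$ and $\lambda>0$, we ask whether a procedure with budget $T$ can return an estimate $\alpha^*$ with
\begin{equation}\label{goal}
\sup_{\tau\in\Theta}\ \sup_{F\in\cF(\tau)}\PP_F\big(|\alpha^*-\alpha|>\lambda\, r(\alpha,\tau,S)\big)\le e^{-L}.
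\end{equation}

\subsection*{\emph{2.1. Known $\tau$: one truncation level}}
Define
\begin{equation}\label{kappa}
J(\alpha,v)=\int_1^v(1-t^{-\tau})^2t^{-\alpha-1}dt,\qquad
\kappa(\alpha,\tau)=\max_{v>1}\,(1-\alpha)v^{\alpha-1}J(\alpha,v).
\end{equation}
Let $\lambda>1$. As a pilot, start runs truncated at $eT^{1/4}$ until $\lceil T^{1/4}\rceil$ of them have exceeded $T^{1/4}$. Let $\tilde\alpha$ be minus the logarithm of the fraction of these that exceed $eT^{1/4}$, projected onto $[\alpha_0,\alpha_1]$. Let $v$ be the smallest maximizer in (\ref{kappa}) for $\tilde\alpha$, and define $z,b,n$ by
\[
Az^{-\tau}=r\big(\tilde\alpha,\tau,\kappa(\tilde\alpha,\tau)T\big),\qquad b=vz,\qquad
n=\Big\lfloor\frac{(1-\tilde\alpha)v^{\tilde\alpha-1}T}{\lambda z}\Big\rfloor .
\]
Start new runs, all truncated at $b$, until $n$ of them have exceeded $z$. The first estimator is a ratio of two truncated sums over these runs:
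\[
\hat\alpha=\frac{\sum_k\phi(X_k)I(X_k\le b)}{\sum_k\Phi(X_k\wedge b)},\qquad
\phi(x)=\big(1-(z/x)^\tau\big)_+,\qquad \Phi(x)=\int_0^x\frac{\phi(t)}t\,dt .
\]

\begin{theorem}\label{t1}
Let $\Theta=\{\tau\}$ and $S=\kappa(\alpha,\tau)T$. If $\lambda>1$, then $\hat\alpha$ satisfies (\ref{goal}) for all large $T$. If $\lambda<1$, then for all large $T$ no procedure with budget $T$ satisfies (\ref{goal}).
\end{theorem}

For example, when $\alpha=1/2$ and $\tau=1$ we have $v\approx11$ and $\kappa\approx0.075$.

\subsection*{\emph{2.2. Unknown $\tau$: many truncation levels}}
Write $u=1/(2\tau+1)$, that is, $\tau=\tau(u)=(1-u)/(2u)$. The level in Theorem \ref{t1} is $T^{u+o(1)}$. Since $\alpha<1$, runs truncated at $b$ spend most of their total time at ages of order $b$. So each of the roughly $\ln T$ candidate scales has to be paid for separately.

Let $0<h\le1$ and $x_i=e^{ih}$. \emph{Cell} $i$ is the interval $(x_i,x_{i+1}]$. A run that enters it survives it with probability $p_i=\bar F(x_{i+1})/\bar F(x_i)$, and $p_i\to p=e^{-\alpha h}$. A \emph{batch} in cell $i$ consists of $n_i$ such survival indicators. It can be drawn by starting new runs, truncated at $x_{i+1}$, until $n_i$ of them have exceeded $x_i$.

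Let $\theta_i=\theta_0e^{ih/2}$ be thresholds. For a vector $(f_i)$ indexed by a finite interval of integers, its \emph{front} is the smallest index $j$ such that $|f_i-f_{i+1}|\le\theta_i$ for all pairs of indices $i,i+1\ge j$. Given an interval $\cC$ of cells and positive integers $m_i,R,D$, we proceed as follows.

\begin{description}
\item[Step 1.] Draw $m_i$ batches in each cell $i\in\cC$.
\item[Step 2.] Repeat $R$ times: find the front $j$ of the vector of current survival frequencies and, if $j>\min\cC$, add one batch to each of the cells $j-1$ and $j$. Let $\hat\jmath$ be the smallest front found. Let $\tilde p$ be the frequency in cell $\hat\jmath$ at the moment when this front was first found.
\item[Step 3.] Draw $D$ new batches in each cell of $\cC\cap[\hat\jmath,\hat\jmath+3D]$. Form the vector of frequencies from these batches alone, and let $\check p$ be its entry at its front. Put $\hat p=\check p$ if $|\check p-\tilde p|\le\theta_{\hat\jmath+2D}$, and $\hat p=\tilde p$ otherwise. Return $-h^{-1}\ln\max(\hat p,e^{-h})$.
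\end{description}

The second estimator $\hat\alpha'$ depends on a positive continuous function $\tilde w$ on $[0,1]$, on numbers $0<u_-<u_+<1$ and on small constants $h,\eta,\rho$. It uses $\cC=\{i:T^{u_-}\le x_i\le T^{u_+}\}$, $m_i=1$ and
\[
n_i=\Big\lceil\tilde w\Big(\frac{ih}{\ln T}\Big)\frac{T}{x_i\ln T}\Big\rceil,\quad
\theta_i=\eta\sqrt{\frac{Lx_i\ln T}{T}},\quad R=\lceil\rho\ln T\rceil,\quad D=\lceil(\ln T)^{1/3}\rceil .
\]
For this estimator the batches of Step 1 share their runs. Call cell $i$ full once $n_i$ runs have entered it. Each new run is truncated at the left end of the lowest full cell, or at the right end of the last cell if none is full. Step 1 ends with the run that fills the lowest cell. If some cell is then not full, the output is arbitrary.

\begin{theorem}\label{t2}
Let $U=[u_0,u_1]$ with $0<u_0<u_1<1$, and let $w$ be a positive continuous function on $U$. Put $\Theta=\tau(U)$ and
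\[
S=c_\tau\,w(u)\,\frac{T}{\ln T},\qquad c_\tau=\frac{2\tau^2}{(1+\tau)(1+2\tau)} .
\]
The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $\lambda>1$ there are procedures with budget $T$ that satisfy (\ref{goal}) for all large $T$.
\item[(ii)] $\displaystyle\int_Uw(u)\,du\le1$.
\end{itemize}
If (ii) holds, then (i) is achieved by $\hat\alpha'$.
\end{theorem}

\begin{remark}
The best adaptive rate is therefore $(L\ln T/T)^{\tau/(2\tau+1)}$. No constant is best for all $\tau$ at once. The optimal continuous profiles of constants correspond to the probability densities $w$ on $U$, and $w(u)\,du$ is the share of the budget that $\hat\alpha'$ spends at ages near $T^u$, in the limit $\lambda\downarrow1$.
\end{remark}

\subsection*{\emph{2.3. The rate of strong consistency}}
An \emph{anytime} procedure never stops, makes finitely many steps in bounded time, and reports at each time $T$ an estimate based on what it has seen so far. Ours works in epochs $s=1,2,\dots$. Epoch $s$ carries out Steps 1--3, drawing every batch separately, with
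\[
h=1,\quad \cC=\{0,\dots,s-\lceil\sqrt s\,\rceil\},\quad n_i=\lceil e^{s-i}\rceil,\quad \theta_i=12e^{(i-s)/2},\quad R=s,\quad D=\lceil s^{1/3}\rceil .
\]
The numbers $m_i$ come from a pilot of one additional batch per cell, with frequencies $p_i^\circ$. Let $d_i^\circ=|p_i^\circ-p_{i+1}^\circ|$, and call $i\ge1$ \emph{marked} if $d_i^\circ>6D\theta_i$. For each $\nu\ge0$ such that the block $[16^\nu,16^{\nu+1})$ contains marked indices, let $\hat\tau_\nu$ be the minimum of $i^{-1}\ln(1/d_i^\circ)$ over them. Summing over these $\nu$, put
\begin{equation}\label{mi}
m_i=1+\sum_\nu2^\nu I\Big(\Big|\frac is-\frac1{2\hat\tau_\nu+1}\Big|\le4^{-\nu}\Big).
\end{equation}
The third estimator $\hat\alpha''_T$ is the output of the last epoch completed by time $T$, or $0$ if there is none.

\begin{theorem}\label{t3}
(a) Let $F$ be any distribution on $(0,\infty)$, continuous or not, that satisfies (\ref{hall}) for some $C>0$, $0<\alpha<1$ and $\tau>0$. Then
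\[
|\hat\alpha''_T-\alpha|=O\Big(\Big(\frac{\ln T}{T}\Big)^{\tau/(2\tau+1)}\Big)\qquad\text{almost surely.}
\]
(b) Let $\alpha^*_T$ be reported by any anytime procedure, let $0<\omega(T)\to0$, and let $U$ be as in Theorem \ref{t2}. There exist $\tau\in\tau(U)$ and a single $F\in\cF(\tau)$ such that
\[
\limsup_{T\to\infty}\frac{|\alpha^*_T-\alpha|}{\omega(T)(\ln T/T)^{\tau/(2\tau+1)}}=\infty\qquad\text{almost surely.}
\]
\end{theorem}

\begin{remark}
Applying the Borel--Cantelli lemma to Theorem \ref{t2} along geometric times would require $L$ of order $\ln\ln T$, and would give $\ln T\ln\ln T$ in place of $\ln T$. Rule (\ref{mi}) removes this loss. An epoch is at risk only if $F$ deviates from a Pareto tail almost as much as (\ref{hall}) allows. Such a deviation reveals $\tau$ to the later epochs, which can then afford many batches at the right scale.
\end{remark}

\begin{remark}
If following a run to age $x$ costs $x^q$, the theorems apply to $X^q$ whenever $\alpha<q$, and the exponent becomes $\tau/(2\tau+q)$. For $q=2$ the budget is a truncated sum of squares and the range is $0<\alpha<2$, the case of infinite variance.
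\end{remark}

\section*{3. Comparison with existing sampling schemes}
Under \emph{untruncated sampling} each run is followed to its end, until time $T$ is up. This is the scheme of \cite{BCF}, and the one that supplies Hill's estimator with complete observations. Under \emph{universal restarts} the truncation levels are the sequence $1,1,2,1,1,2,4,\dots$ of \cite{LSZ}, in which every second occurrence of a level is followed by twice that level.

\begin{proposition}\label{p1}
Fix $\alpha\in(\alpha_0,\alpha_1)$ and $\tau>0$. Let $\gamma=\alpha\tau/(2\tau+\alpha)$ for untruncated sampling and $\gamma=\tau/(2\tau+1+\alpha)$ for universal restarts. There is $c>0$ such that, for all large $T$, every estimator $\alpha^*$ based on the scheme satisfies
$\PP_F(|\alpha^*-\alpha(F)|\ge cT^{-\gamma})\ge1/4$
for some $F\in\cF(\tau)$ with $|\alpha(F)-\alpha|=cT^{-\gamma}$.
\end{proposition}

Both exponents are smaller than $\tau/(2\tau+1)$ for every $0<\alpha<1$. Table 1 gives some values.

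\begin{table}[ht]
\centering
\caption{The exponent $\gamma$ in the error $T^{-\gamma}$, computed from the formulas above.}
\begin{tabular}{ccccc}\hline
$\alpha$&$\tau$&Untruncated (at most)&Universal restarts (at most)&Optimal\\\hline
0.1&1&0.048&0.323&\textbf{0.333}\\
0.5&1&0.200&0.286&\textbf{0.333}\\
0.9&1&0.310&0.256&\textbf{0.333}\\
5/91&72/91&0.027&0.300&\textbf{0.306}\\\hline
\end{tabular}
\end{table}

The second row has the exponents of the return time of the simple random walk. The last row has those predicted for critical planar percolation \cite{Ziff}. In that row, halving $T^{-\gamma}$ multiplies the budget by about $2\times10^{11}$ without truncation, and by about $10$ with optimal truncation.

The gain is specific to infinite means. If $X>1$ and $\EE X<\infty$, a procedure with budget $T$ follows at most $T$ runs beyond age one. It can therefore be simulated from $\lceil T\rceil$ complete observations, which cost $(\EE X+o(1))T$. Truncation then saves at most a constant factor.

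\section*{4. Conclusion}
When observations cost their length and $0<\alpha<1$, truncation is necessary for optimal estimation of the tail index. One level is optimal if $\tau$ is known. If it is not, the budget has to be spread over about $\ln T$ scales, and Theorem \ref{t2} gives the exact trade-off between them. The best rate of strong consistency is $(\ln T/T)^{\tau/(2\tau+1)}$. The results are asymptotic, the constants are exact as the error probability tends to zero, and the lower bounds concern procedures that see only durations. The boundary case $\alpha=1$ is not treated.

\section*{Appendix: Proofs of the theorems}
The letters $c,C$ denote positive constants that may change from line to line. In the proofs of Theorems \ref{t1} and \ref{t2}, all estimates are uniform in $\tau\in\Theta$ and $F\in\cF(\tau)$, and an event is \emph{negligible} if its probability is $o(e^{-L})$. This includes probabilities $O(\exp(-T^c))$. By the definition of $r$,
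\begin{equation}\label{id}
\text{if }\ \delta=t\,r(\alpha,\tau,S)=Az^{-\tau},\quad\text{then}\quad \frac{\delta^2}{z}=t^{2+1/\tau}\,\frac{2\alpha L}{S}.
\end{equation}
The means $\bar\xi_l$ of i.i.d.\ Bernoulli$(q)$ variables form a reversed martingale. Hence the Hoeffding and Bernstein bounds hold in the maximal form
\begin{equation}\label{max}
\PP\Big(\sup_{l\ge n}|\bar\xi_l-q|\ge t\Big)\le2\exp\Big(-\max\Big\{2nt^2,\ \frac{nt^2}{2q(1-q)+2t/3}\Big\}\Big).
\end{equation}

We need three lemmas. For a procedure with budget $T$, let $Y(x)$ be the number of runs that are followed beyond age $x$, and let $y(x)=\EE Y(x)$. The total payment is $\int_0^\infty Y(x)dx$, so
\begin{equation}\label{bud}
\int_1^\infty y(x)\,dx\le T.
\end{equation}

\begin{lemma}\label{l1}
Let $\PP$ and $y$ correspond to a bounded local index $a$, and $\PP_\pm$ to $a\pm g$. Suppose that $0\le g\le\delta\le\alpha/2$ and that $a=\alpha$ wherever $g\neq0$. Put
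\[
V=\frac1\alpha\int_1^\infty g(x)^2y(x)\frac{dx}x,\qquad W=\sqrt V+\Big(\frac12+\frac\delta\alpha\Big)V .
\]
Then, for every event $B$ determined by the procedure,
\begin{gather}
\PP_+(B)+\PP_-(B^c)\ge e^{-W},\label{two}\\
\PP_+(B)\ge\PP(B)\,e^{-W/\PP(B)}\quad\text{if }\PP(B)>0,\label{one}\\
|\PP_+(B)-\PP(B)|\le\sqrt V.\label{tv}
\end{gather}
If $a\equiv\alpha$, then $x^\alpha y(x)$ is nonincreasing on $[1,\infty)$.
\end{lemma}

\begin{proof}
Set $a=g=0$ on $(0,1)$. Given the past, a selected run of age $c$ has the law of $X$ given $X>c$, with hazard rate $a(x)/x$. For bounded $f$, Fubini's theorem gives the usual compensator identities:
\begin{equation}\label{comp}
f(X)I(X\le b)-\int_c^{X\wedge b}fa\,\frac{dx}x\quad\text{has mean $0$ and variance }\ \EE\int_c^{X\wedge b}f^2a\,\frac{dx}x .
\end{equation}
Let $\sum'$ denote the sum over the runs that are seen to finish. Multiplying the densities of the steps, we get
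\[
\ell_\pm:=\ln\frac{d\PP_\pm}{d\PP}={\sum}'\ln\Big(1\pm\frac{g(X)}\alpha\Big)\mp\int gY\frac{dx}x .
\]
Put $M=\sum'g(X)/\alpha-\int gY\,dx/x$ and $Q=\sum'g(X)^2/\alpha^2$. Summing (\ref{comp}) over the steps shows that $\EE Q=V$ and that $M$ is the limit of an $L^2$-bounded martingale, with $\EE M=0$ and $\EE M^2=V$. Since $\ln(1+t)\ge t-t^2/2-|t|^3$ for $|t|\le1/2$,
\[
\ell_\pm\ge\pm M-(1/2+\delta/\alpha)Q .
\]
Thus both $\ell_\pm$ are at least $-\zeta$, where $\zeta=|M|+(1/2+\delta/\alpha)Q\ge0$ and $\EE\zeta\le W$. Jensen's inequality under $\PP$ gives (\ref{two}), and under $\PP(\cdot\mid B)$ it gives (\ref{one}). As $-\EE\ell_+\le V$, Pinsker's inequality gives (\ref{tv}).

Let $a\equiv\alpha$ and $1\le x<x'$. The difference $Y(x)-Y(x')$ is at least the number of runs seen to finish in $(x,x']$. By (\ref{comp}), $y(x)-y(x')\ge\alpha\int_x^{x'}y(t)\,dt/t$. Hence the measure $d(x^\alpha y)=x^\alpha(dy+\alpha y\,dx/x)$ is nonpositive.
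\end{proof}

\begin{lemma}\label{l2}
Let $b\ge z$, and start runs truncated at $b$ until $n$ of them have exceeded $z$. With probability at least $1-2\exp(-z\sqrt n/(4b))$, the cost is at most $(1+5n^{-1/4})\,n\,\EE(X\wedge b)/\bar F(z)$.
\end{lemma}

\begin{proof}
Let $t=n^{-1/4}$ and $N=\lceil(1+t)n/\bar F(z)\rceil\le(1+2t)n/\bar F(z)$. By Chernoff's bound, fewer than $n$ of the first $N$ runs exceed $z$ with probability at most $e^{-\sqrt n/4}$. These runs cost more than $(1+t)N\EE(X\wedge b)$ with probability at most $\exp(-t^2N\EE(X\wedge b)/(3b))$. Finally, $N\EE(X\wedge b)\ge Nz\bar F(z)\ge nz$.
\end{proof}

Integrating (\ref{hall}) shows that, for $\alpha<1$, bounded $v\ge1$ and $z\to\infty$,
\begin{equation}\label{kar}
\frac{\EE(X\wedge vz)}{\bar F(z)}=(1+o(1))\frac{v^{1-\alpha}z}{1-\alpha}.
\end{equation}
This is uniform over $\cF(\tau)$ when $\tau$ is bounded away from zero.

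To analyse Steps 1--3, give each cell $i$ an infinite sequence of independent Bernoulli$(p_i)$ variables, independently across cells, from which the indicators of Steps 1 and 2 are read. This is legitimate also when runs are shared, because a run that enters cell $i$ survives it with probability $p_i$ whatever happened before. Let $f_{i,m}$ be the frequency in the first $m$ batches, and put
\[
Z_i=\sup_{m\ge m_i}|f_{i,m}-p_i|,\qquad \Gamma=\frac1{e^{h/2}-1}.
\]

\begin{lemma}\label{l3}
Suppose that $n_i\theta_i^2\ge64H$ on $\cC$ for some $H\ge2$, and that $e^{Dh/2}\ge2\Gamma+2+D$. Let $k\in\cC$ satisfy $|p_i-p|\le\theta_i/8$ for all $i\ge k$. Outside an event of probability at most $2^{|\cC|}e^{-HR}+4|\cC|e^{-2DH}$, we have $Z_i\le D\theta_i$ for all $i\in\cC$, and one of the following holds:
\begin{itemize}
\item[(I)] $|\hat p-p|\le(\Gamma+1)\theta_k$;
\item[(II)] $|\hat p-\tilde p|\le\theta_k$, and $|p_i-\tilde p|\le\Gamma\theta_i+Z_i$ for all $i\in\cC$ with $i\ge k-D$.
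\end{itemize}
\end{lemma}

\begin{proof}
Let $G_i$ be the last $m$ with $|f_{i,m}-p_i|>\theta_i/8$, or $0$ if there is none. By (\ref{max}), $\PP(G_i\ge m)\le2e^{-2mH}$, so $\EE e^{HG_i}\le2$. Therefore $\PP(\sum_iG_i\ge R)\le2^{|\cC|}e^{-HR}$. Again by (\ref{max}), outside an event of probability at most $4|\cC|e^{-2DH}$, every $Z_i$ is at most $D\theta_i$ and every frequency of Step 3 is within $\theta_i/8$ of its $p_i$. We exclude both events and use two facts.
\begin{itemize}
\item[(a)] If a vector has front $j$, then $|f_i-f_j|\le\sum_{l<i}\theta_l\le\Gamma\theta_i$ for $i\ge j$.
\item[(b)] If $i\ge k$ and $|f_l-p_l|\le\theta_l/8$ for $l=i,i+1$, then $|f_i-f_{i+1}|\le(\theta_i+\theta_{i+1})/4<\theta_i$.
\end{itemize}
Suppose that a round of Step 2 finds a front $j>k$. By (b), one of the cells $i\in\{j-1,j\}$ holds at most $G_i$ batches, and it receives another. This can happen at most $\sum_iG_i<R$ times, so $\hat\jmath\le k$. By (a),
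\begin{equation}\label{flat}
|p_i-\tilde p|\le\Gamma\theta_i+Z_i\qquad(i\in\cC,\ i\ge\hat\jmath).
\end{equation}
If $\hat\jmath\ge k-3D$, then $k$ is an index of the vector of Step 3. Its front is at most $k$ by (b), and so $|\check p-p|\le(\Gamma+1)\theta_k$ by (a). There are now three cases.

If $\hat\jmath\ge k-D$, then (\ref{flat}) at $i=k$ gives $|\check p-\tilde p|\le(2\Gamma+2+D)\theta_k\le\theta_{k+D}\le\theta_{\hat\jmath+2D}$. Thus $\hat p=\check p$ and (I) holds. If $k-3D\le\hat\jmath<k-D$, then (I) holds when $\hat p=\check p$ and (II) holds when $\hat p=\tilde p$. If $\hat\jmath<k-3D$, then $|\hat p-\tilde p|\le\theta_{\hat\jmath+2D}\le\theta_k$ and (II) holds.
\end{proof}

\medskip\noindent
\textbf{Proof of Theorem \ref{t1}.} The function maximized in (\ref{kappa}) is positive and jointly continuous. It tends to $0$ as $v\to1$ or $v\to\infty$, uniformly in $\alpha\in[\alpha_0,\alpha_1]$. So $\kappa$ is continuous in $\alpha$, and the maximizers stay in a compact subset of $(1,\infty)$. Write $r=r(\alpha,\tau,\kappa T)$.

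\emph{Upper bound.} By (\ref{max}), Lemma \ref{l2} and (\ref{kar}), outside a negligible event $\tilde\alpha=\alpha+o(1)$, the pilot costs $O(\sqrt T)$ and the main sample costs at most $(1+o(1))T/\lambda$. Condition on a pilot with $\tilde\alpha=\alpha+o(1)$, and put $\delta=\lambda r$ and $J=J(\alpha,v)$. Since $Az^{-\tau}=(1+o(1))r\le\delta$, we have
\[
\delta-|a(x)-\alpha|\ge\delta\phi(x)\qquad(x\ge z).
\]
The event $\hat\alpha>\alpha+\delta$ says that the sum of $n$ independent copies of
\[
\xi=\phi(X)I(X\le b)-(\alpha+\delta)\Phi(X\wedge b)
\]
is positive, where $X$ is conditioned to exceed $z$. By (\ref{comp}),
\[
\EE\xi=\int_z^b\phi(x)\big(a(x)-\alpha-\delta\big)\frac{\bar F(x)}{\bar F(z)}\frac{dx}x\le-(1+o(1))\delta J .
\]
The variable $\xi$ is bounded and differs by a uniform $o(1)$ from the variable in (\ref{comp}) with $f=\phi$ and $c=z$. Hence $\operatorname{Var}\xi=\alpha J+o(1)$. Bernstein's inequality gives
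\[
\PP(\hat\alpha>\alpha+\delta)\le\exp\Big(-(1+o(1))\frac{n\delta^2J}{2\alpha}\Big)=e^{-(\lambda+o(1))L},
\]
because $nJ\sim\kappa T/(\lambda z)$ and, by (\ref{id}), $r^2/z\sim2\alpha L/(\kappa T)$. The event $\hat\alpha<\alpha-\delta$ is bounded in the same way, with $\alpha-\delta$ in $\xi$ and the signs reversed. Both events are negligible.

\emph{Lower bound.} Fix $\alpha\in(\alpha_0,\alpha_1)$ and $\lambda<t<1$. Let $\PP$ correspond to $a\equiv\alpha$. Put $\delta=tr=Az^{-\tau}$ and
\begin{equation}\label{g}
g(x)=(\delta-Ax^{-\tau})_+=\delta\big(1-(z/x)^\tau\big)_+ .
\end{equation}
For large $T$, the local indices $\alpha\pm g$ define members of $\cF(\tau)$ with tail indices $\alpha\pm\delta$. By Lemma \ref{l1}, $y(x)=x^{-\alpha}\mu((x,\infty))$ for $x\ge1$, where $\mu$ is a finite measure on $(1,T]$. Thus
\[
T\ge\int\frac{b^{1-\alpha}-1}{1-\alpha}\,\mu(db),\qquad
\alpha V=\delta^2z^{-\alpha}\int_{b>z}J(\alpha,b/z)\,\mu(db)\le\frac{\kappa\delta^2}{z}\int_{b>z}\frac{b^{1-\alpha}}{1-\alpha}\,\mu(db).
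\]
Since $z\to\infty$, (\ref{id}) yields $V\le(2t^{2+1/\tau}+o(1))L$, and so $W\le(t^{2+1/\tau}+o(1))L$, uniformly over all procedures. Replacing $\alpha$ by $\alpha\pm\delta$ changes $r$ by a factor $1+o(1)$. Hence (\ref{goal}) would give $\PP_+(\alpha^*\le\alpha)+\PP_-(\alpha^*>\alpha)\le2e^{-L}$. This contradicts (\ref{two}) for large $T$. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{t2}.} Let $K_\tau(t)=e^{-t}(1-e^{-\tau t})^2I(t>0)$, so that $\int K_\tau=c_\tau$. Write $r_u=r(\alpha,\tau(u),S)$. It is of exact order $(L\ln T/T)^{(1-u)/2}$.

\emph{(i) implies (ii).} Fix $\lambda>1$, $\alpha\in(\alpha_0,\alpha_1)$ and $U'=[u_0',u_1]$ with $u_0<u_0'<u_1$. Let $\PP$ correspond to $a\equiv\alpha$. This law belongs to every class, so $B=\{|\alpha^*-\alpha|\le\lambda r_{u_0}\}$ has $\PP(B)\ge1-e^{-L}$.

For $u\in U'$, take $g$ as in (\ref{g}) with $\tau=\tau(u)$ and $\delta_u=\lambda^2r_u=Az_u^{-\tau}$. Since $r_{u_0}=o(r_u)$ uniformly on $U'$, (\ref{goal}) gives $\PP_+(B)\le e^{-L}$. By (\ref{one}), $W\ge(1-o(1))L$. Therefore, uniformly on $U'$,
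\[
(2-o(1))L\le V=\frac{\delta_u^2}{\alpha z_u}\int_1^\infty K_\tau(\ln x-\ln z_u)\,y(x)\,dx .
\]
By (\ref{id}), this reads
\begin{equation}\label{need}
(1-o(1))\,\lambda^{-4-2/\tau}w(u)\le\frac{\ln T}{T}\int_1^\infty c_\tau^{-1}K_\tau(\ln x-\ln z_u)\,y(x)\,dx .
\end{equation}
We claim that
\begin{equation}\label{pack}
\sup_{x\ge1}\ \ln T\int_{U'}c_{\tau(u)}^{-1}K_{\tau(u)}(\ln x-\ln z_u)\,du\le1+o(1).
\end{equation}
Indeed, $\ln z_u=u\Lambda+\psi(u)$, where $\Lambda=\ln(T/(L\ln T))\sim\ln T$ and $\psi$ is continuous and does not depend on $T$. The substitution $u=(\ln x-t)/\Lambda$ turns the expression in (\ref{pack}) into
\[
(1+o(1))\int_{\mathbb R}c_{\tau(u)}^{-1}K_{\tau(u)}\big(t-\psi(u)\big)I(u\in U')\,dt .
\]
The integrand is at most $Ce^{-|t|}$. Given any sequence $x=x_T$, pass to a subsequence along which $\ln x/\Lambda\to u_*\in[0,\infty]$. If $u_*\notin U'$, the integrand tends to zero. Otherwise its upper limit is at most $c_{\tau(u_*)}^{-1}K_{\tau(u_*)}(t-\psi(u_*))$, whose integral is one. The reverse Fatou lemma proves (\ref{pack}).

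Integrating (\ref{need}) over $U'$ and using (\ref{pack}) and (\ref{bud}), we obtain $\int_{U'}\lambda^{-4-2/\tau(u)}w(u)\,du\le1$. Now let $\lambda\downarrow1$ and $u_0'\downarrow u_0$.

\emph{(ii) implies (i).} Fix $\lambda>1$, $u_-<u_0$ and $u_+>u_1$. Extend $w/\lambda$ to a positive continuous function $\tilde w$ on $[0,1]$ with $\int_0^1\tilde w<1$. By Riemann approximation, we can choose $h$ small and then an integer $N$ large, so that for some $\epsilon>0$
\begin{equation}\label{choice}
\frac{e^h-1}{h}\int_0^1\tilde w<1,\qquad
\lambda^{1/(2\tau)}e^{-2h}\,\frac h{c_\tau}\sum_{l=1}^NK_\tau(lh)\ge1+\epsilon\quad(\tau\in\Theta).
\end{equation}

We first check the budget. All $n_i$ exceed $T^c$. Moreover $n_{i+1}/n_i\to e^{-h}$, whereas $p_i\ge e^{-\alpha_1h}-o(1)$. So Step 1 fills every cell, outside a negligible event. By Lemma \ref{l2} and (\ref{kar}), outside another negligible event, bringing the runs of Step 1 to the lowest cell costs $O(T/\ln T)$, and so does each later batch. The rest of Step 1 costs at most
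\[
\sum_{i\in\cC}n_ix_i(e^h-1)\le\Big(\frac{e^h-1}h\int_0^1\tilde w+o(1)\Big)T .
\]
Steps 2 and 3 draw at most $(2\rho+o(1))\ln T$ batches. For small $\rho$ the total cost is therefore below $T$.

Now let $F\in\cF(\tau)$ with $\tau=\tau(u)$, $u\in U$. Put $r=r_u$ and $\delta=\sqrt\lambda\,r=Az^{-\tau}$. Let $j$ be the first index with $x_j\ge z$, and let $k$ be the first with $hAx_k^{-\tau}\le\theta_k/8$. By (\ref{id}), $\theta_i$ is of exact order $\eta r(x_i/z)^{1/2}$. Hence $x_k/z$ is of exact order $\eta^{-2u}$, and
\[
\theta_{j+N}\le C\eta r,\qquad\theta_k\le C\eta^{1-u}r,
\]
with constants that do not depend on $\eta$. Fix $\eta$ so small that
\begin{equation}\label{eta}
(\Gamma+1)(\theta_k+\theta_{j+N})\le\tfrac12(\lambda-\sqrt\lambda)\,phr .
\end{equation}
Then $k-j=O(1)$ and $\ln z/\ln T\to u$. So, for large $T$, the indices $k,j,\dots,j+N$ lie in $\cC$ and $j\ge k-D$. Since $|p_i-p|\le hAx_i^{-\tau}$, Lemma \ref{l3} applies with this $k$ and $H=\eta^2L\min\tilde w/64$. Its exceptional event is negligible, because $|\cC|=O(R)$ and $L\to\infty$.

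Suppose that $|\hat\alpha'-\alpha|>\lambda r$ outside all these events. Then $|\hat p-p|\ge(1-o(1))ph\lambda r$, which rules out (I) by (\ref{eta}). Also $|p_{j+l}-p|\le(1+o(1))ph\delta e^{-\tau lh}$. Thus (II) and (\ref{eta}) force
\[
Z_{j+l}\ge|\hat p-p|-\theta_k-|p_{j+l}-p|-\Gamma\theta_{j+l}\ge ph\delta(1-e^{-\tau lh}),\qquad l=1,\dots,N.
\]
The $Z_i$ are independent. By (\ref{max}), these $N$ inequalities have probability at most
\[
2^N\exp\Big(-(1+o(1))\frac{ph^2\delta^2}{2(1-p)}\sum_{l=1}^Nn_{j+l}(1-e^{-\tau lh})^2\Big).
\]
Here
\[
\frac{ph}{1-p}\ge\frac{e^{-h}}\alpha,\qquad
n_{j+l}\ge(1+o(1))\frac{w(u)\,Te^{-(l+1)h}}{\lambda z\ln T},\qquad
\frac{\delta^2}z=\lambda^{1+1/(2\tau)}\frac{2\alpha L\ln T}{c_\tau w(u)T}.
\]
By (\ref{choice}) the probability is at most $2^Ne^{-(1+\epsilon+o(1))L}$, which is negligible. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{t3}(a).} Here $F$ is fixed, and constants may depend on it. We have $|p_i-p|\le C_0e^{-\tau i}$ for all $i\ge0$. Write $\theta_{s,i}$, $D_s$ and $\hat p_s$ for the quantities of epoch $s$. Since $\tau u=(1-u)/2$, there is an integer $k_0$ such that $k_s=\lceil us\rceil+k_0$ satisfies
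\[
C_0e^{-\tau i}\le\theta_{s,i}/8\qquad(i\ge k_s).
\]
Put $\varepsilon_s=\theta_{s,k_s}$ and $\ell_s=\lceil4\ln s\rceil$. Then $\varepsilon_s$ is of exact order $e^{-\tau us}$, and
\begin{equation}\label{eps}
\varepsilon_s\le2e^{-\tau u(s-t)}\varepsilon_t\qquad(s\ge t).
\end{equation}
All epochs below are assumed to be sufficiently large.

\emph{Cost.} By (\ref{mi}), $\sum_im_i\le s+\sum_{16^\nu\le s}2^\nu(2s4^{-\nu}+1)=O(s)$. So epoch $s$ draws $O(s)$ batches, each of size at least $e^{\sqrt s}$. By Lemma \ref{l2}, (\ref{kar}) and the Borel--Cantelli lemma, almost surely every batch of every large epoch $s$ costs at most $Ce^s$. If $s$ is the last epoch completed by a large time $T$, then $T\le Cse^s$, and hence $e^{-s}\le C\ln T/T$. As $\tau u=\tau/(2\tau+1)$, it suffices to show that almost surely $|\hat p_s-p|\le12\varepsilon_s$ for all large $s$.

Call the pilot of epoch $s$ \emph{accurate} if $|p_i^\circ-p_i|\le D_s\theta_{s,i}$ for all $i\in\cC$. Call the epoch \emph{regular} if, in addition, the conclusions of Lemma \ref{l3} hold with $k=k_s$. Use (\ref{max}) for the pilot, and apply that lemma conditionally on the pilot with $H=2$. The probabilities of irregular epochs are then seen to be summable. Let $E_s$ be the event that epoch $s$ is regular and $|\hat p_s-p|>12\varepsilon_s$. It remains to prove that $\sum_s\PP(E_s)<\infty$.

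\emph{Only certain epochs can fail.} Let $\pi_s=p_{k_s-\ell_s}$ and $\Delta_s=|\pi_s-p|$. Call $s$ \emph{critical} if
\begin{equation}\label{crit}
\Delta_s\ge10\varepsilon_s\qquad\text{and}\qquad|p_i-\pi_s|\le2\varepsilon_s\quad(k_s-D_s\le i\le k_s-\ell_s).
\end{equation}
This is a deterministic property of $F$. Since $\Gamma<2$, alternative (II) holds on $E_s$. Thus $|\tilde p-p|>11\varepsilon_s$, and $|p_i-\tilde p|\le(2+D_s)s^{-2}\varepsilon_s\le\varepsilon_s$ for the indices $i$ in (\ref{crit}). So $E_s$ is empty unless $s$ is critical. Moreover, (II) at $i=k_s$ gives $Z_{k_s}\ge\Delta_s-4\varepsilon_s\ge\Delta_s/2$ on $E_s$. If every accurate pilot yields $m_{k_s}\ge m$, then (\ref{max}) and $n_{k_s}\varepsilon_s^2\ge144$ imply
\begin{equation}\label{fail}
\PP(E_s)\le2\exp\big(-m\,\Delta_s^2/\varepsilon_s^2\big).
\end{equation}

\emph{Nearby critical epochs become rapidly safer.} Let $t$ and $s$ be critical, with $t\le s\le t+D_t/2$. Both index ranges in (\ref{crit}) contain $k_t-\lceil D_t/4\rceil$. Hence $|\pi_s-\pi_t|\le2\varepsilon_s+2\varepsilon_t\le6\varepsilon_t$, and $\Delta_s\ge4\varepsilon_t$. By (\ref{eps}),
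\begin{equation}\label{near}
\Delta_s^2/\varepsilon_s^2\ge e^{2\tau u(s-t)}\ge1+2\tau u(s-t).
\end{equation}

\emph{A critical epoch protects all much later ones.} Let $t$ be critical, let $s>t+D_t/2$, and let the pilot of epoch $s$ be accurate. We claim that
\begin{equation}\label{learn}
m_{k_s}\ge c\,t^{1/4}.
\end{equation}
Put $d_i=|p_i-p_{i+1}|$, so that $|d_i^\circ-d_i|\le3D_s\theta_{s,i}$. Every marked $i$ therefore has $\frac23d_i\le d_i^\circ\le2d_i\le4C_0e^{-\tau i}$. In particular,
\[
i^{-1}\ln(1/d_i^\circ)\ge\tau-C/i\qquad\text{for every marked }i.
\]
Since $|\pi_t-p_{k_t}|\ge\varepsilon_t$, some $j\in[k_t-\ell_t,k_t)$ has $d_j\ge\varepsilon_t/\ell_t$. This index is marked in epoch $s$, because
\[
\frac{d_j}{D_s\theta_{s,j}}\ge\frac{e^{(s-t)/2}}{\ell_tD_s}>9
\]
for large $t$ and all $s>t+D_t/2$. Since $\varepsilon_t\ge C_0e^{-\tau(j+\ell_t)}$ and $j\sim ut$, it also satisfies $j^{-1}\ln(1/d_j^\circ)\le\tau+C\ln j/j$. Let $\nu$ be the block of $j$. The two bounds give $|\hat\tau_\nu-\tau|\le C\nu16^{-\nu}$. Also $|k_s/s-u|\le C/s\le C16^{-\nu}$. For large $t$, the indicator of block $\nu$ in (\ref{mi}) therefore equals one at $i=k_s$. So $m_{k_s}\ge2^\nu\ge j^{1/4}/2$, which proves (\ref{learn}).

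\emph{Summation.} If there are finitely many critical epochs, we are done. Otherwise let $t_1$ be a large critical epoch, and let $t_{n+1}$ be the first critical epoch after $t_n+D_{t_n}/2$. Every critical $s\ge t_2$ lies in $[t_n,t_n+D_{t_n}/2]$ for some $n\ge2$. Apply (\ref{near}) with $t=t_n$, and (\ref{learn}) with $t=t_{n-1}\ge n-1$. Then (\ref{fail}) gives
\[
\sum_{s\ge t_2}\PP(E_s)\le\sum_{n\ge2}\sum_{l\ge0}2\exp\big(-c(n-1)^{1/4}(1+2\tau ul)\big)<\infty .
\]
This completes the proof of (a). \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{t3}(b).} We construct local indices $a_n=a_{n-1}+\delta_nI(x>z_n)$, with tail indices $\beta_n$ and laws $\PP_n$, together with times $T_n$, nested closed intervals $U_n$ of positive length, and numbers $e_n>0$. Start with $a_0\equiv\beta_0=(\alpha_0+\alpha_1)/2$, $U_0=U$, $T_0=z_0=1$ and $e_0=\min(\alpha_0,\alpha_1-\alpha_0)$.

At stage $n$, first choose $0<\gamma_n\le\min(1,A/4)$ with $2\gamma_n^2\le4^{-n}\alpha_0|U_{n-1}|$. For $T=T_n$ and $u\in U$ put
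\[
z(u)=(T/\ln T)^u,\qquad\sigma(u)=(\ln T/T)^{(1-u)/2}=z(u)^{-\tau(u)} .
\]
Choose $T_n$ so large that $\omega(T_n)\le4^{-n}\gamma_n$, and that $T_{n-1}<z(u)<T_n$ and $\sigma(u)\le e_{n-1}/8$ on $U$. Stopped at time $T$, the anytime procedure has budget $T$. Let $y$ correspond to it under $\PP_{n-1}$. By Fubini's theorem and (\ref{bud}),
\[
\int_{U_{n-1}}z(u)\int_{z(u)}^\infty y(x)\frac{dx}x\,du\le\frac T{\ln(T/\ln T)}\le\frac{2T}{\ln T}.
\]
Pick $u^{(n)}\in U_{n-1}$ at which the integrand is at most $2T/(|U_{n-1}|\ln T)$, and put $z_n=z(u^{(n)})$ and $\sigma_n=\sigma(u^{(n)})$. Since $\sigma_n^2/z_n=\ln T/T$, every $g=\delta I(x>z_n)$ with $0\le\delta\le\gamma_n\sigma_n$ has $V\le4^{-n}$ in Lemma \ref{l1}.

Let $e_n=2^{-n}\gamma_n\sigma_n$. The events $\{|\alpha^*_{T_n}-\beta_{n-1}-le_n|<e_n/2\}$, $1\le l\le2^n$, are disjoint. One of them, say $B_n$, has $\PP_{n-1}(B_n)\le2^{-n}$. Put $\delta_n=le_n$ for that $l$. By (\ref{tv}), $\PP_n(B_n)\le2^{1-n}$. Finally, choose $U_n\subset U_{n-1}$ containing $u^{(n)}$ and so short that $z_n^{-\tau(u)}\ge\sigma_n/2$ and $\sigma(u)\le2\sigma_n$ on $U_n$.

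Take $u\in\bigcap_nU_n$ and $\tau=\tau(u)$. Let $F$ have local index $a=\lim a_n$, and let $\alpha=\lim\beta_n$. Since $e_m$ and $\delta_m$ are at most $e_{m-1}/8$, we have $0\le\alpha-\beta_n\le e_n/4$. In particular $\alpha\in[\alpha_0,\alpha_1]$. Given $x\ge1$, let $n\ge1$ be the first index with $x\le z_n$. Then
\[
|a(x)-\alpha|=\alpha-\beta_{n-1}\le2\gamma_n\sigma_n\le Az_n^{-\tau}\le Ax^{-\tau},
\]
so $F\in\cF(\tau)$. As $z_{n+1}>T_n$, the observations up to time $T_n$ have the same law under $F$ as under $\PP_n$. Hence, almost surely under $F$, only finitely many $B_n$ occur. Outside $B_n$ we have $|\alpha^*_{T_n}-\alpha|\ge e_n/4$. The ratio in the theorem at $T=T_n$ is then at least $(e_n/4)/(2\cdot4^{-n}\gamma_n\sigma_n)=2^{n-3}$. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{p1}.} Let $a\equiv\alpha$, and take $g$ as in (\ref{g}) with $\delta=cT^{-\gamma}=Az^{-\tau}$.

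Untruncated sampling starts no run after the first one that is longer than $T$. So $y(1)\le T^\alpha$, and Lemma \ref{l1} gives $y(x)\le T^\alpha x^{-\alpha}$. Thus $V\le C\delta^{2+\alpha/\tau}T^\alpha$.

Under universal restarts at most $T+1$ runs are started. Among the first $N$ levels at most $N2^{-j}$ equal $2^j$, so at most $2N/x$ exceed $x$. Thus $y(x)\le2(T+1)x^{-1-\alpha}$ and $V\le C\delta^{2+(1+\alpha)/\tau}T$.

In both cases $W\le\ln2$ if $c$ is small. By (\ref{two}), one of $\PP_+(\alpha^*\le\alpha)$ and $\PP_-(\alpha^*>\alpha)$ is at least $1/4$. \qed

\end{document}
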